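\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]

\begin{document}

\title{ON A DIRECT CONSTRUCTION OF A SHORT PIVOTING SEQUENCE FOR A LINEAR PROGRAM}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Forsgren and Wang proved that an optimal basis matrix of a linear program in canonical form can be built up one row and one column at a time, with every intermediate matrix nonsingular and giving nonnegative primal and dual solutions. We give a short proof of their theorem. To go one step backwards, scale the inverse of the basis matrix by the primal and dual solutions and pivot on an entry of largest magnitude. Degenerate problems follow by continuity. The same argument, with the sign of the entry prescribed, proves their monotone version of the theorem for min-max problems.
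\end{abstract}

\section{Introduction}

A pivoting method for linear programming, such as the simplex method~\cite{Dan63}, moves between nonsingular submatrices of the constraint matrix. It is natural to ask how few moves suffice to reach an optimum, and what can be guaranteed on the way.

For a real $m\times n$ matrix $A$, the problems studied here are
\[
(PLP)\quad
\begin{array}{ll}
\text{minimize} & c^Tx\\
\text{subject to} & Ax\ge b,\ \ x\ge0,
\end{array}
\qquad
(DLP)\quad
\begin{array}{ll}
\text{maximize} & b^Ty\\
\text{subject to} & A^Ty\le c,\ \ y\ge0.
\end{array}
\]
Given a set $R_k$ of $k$ row indices and a set $C_k$ of $k$ column indices, let $(PLP_k)$ and $(DLP_k)$ be these problems with $A$, $b$, $c$ replaced by $A_{R_kC_k}$, $b_{R_k}$, $c_{C_k}$. Forsgren and Wang~\cite[Theorem~2.1]{FW19} showed that, when $(PLP)$ and $(DLP)$ are feasible, an optimal basis matrix is reached from the origin in at most $\min\{m,n\}$ pivots. Each pivot adds one row and one column, and the $k$th submatrix gives optimal solutions of $(PLP_k)$ and $(DLP_k)$. They call this a \emph{short} sequence of pivots. For a min-max problem they also showed that the optimal values of the subproblems can be made monotone, in either direction~\cite[Theorem~3.1]{FW19}. We prove both theorems in full, with no nondegeneracy assumption.

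Earlier existence results, due to Fukuda, L\"uthi and Namiki~\cite{FLN97} and Fukuda and Terlaky~\cite{FT99}, concern admissible pivots, which are defined by sign conditions in the current dictionary. For the theorems considered here, the only previous proof known to us is that of~\cite{FW19}. From it we take the plan of dismantling the optimal basis matrix, and the update formulas~\eqref{eq:update} below. The difficulty is to find a row and a column whose deletion keeps both the primal and the dual solution nonnegative. In \cite[Lemmas~2.2 and~2.3]{FW19} this is done in three cases. Two treat zero components. The third alternates between primal and dual ratio tests, and uses identities for the objective values to prove that the alternation stops.

Our observation is that the two ratio tests are comparisons along a column and along a row of one matrix, a diagonal scaling of the inverse of the basis matrix. An entry of largest magnitude therefore passes both. This removes the iteration, its termination proof and the identities. One limit replaces the two degenerate cases. The ingredients are classical: the largest entry is the choice made in Gaussian elimination with complete pivoting~\cite{Wil61}, and the removal of degeneracy by perturbation goes back to Charnes~\cite{Cha52}.

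\section{Construction of a short pivoting sequence for a linear program}

Submatrices and subvectors keep their original indices. We write $e$ for a vector of ones and $e_i$ for the unit vector with index $i$. A \emph{basis matrix} is a nonsingular square submatrix $A_{RC}$, possibly empty. Its \emph{basic solutions} $x$ and $y$ are defined by
\begin{equation}\label{eq:basic}
A_{RC}x_C=b_R,\qquad A_{RC}^Ty_R=c_C,
\end{equation}
all other components being zero. They satisfy
\begin{equation}\label{eq:gap}
c_C^Tx_C=y_R^TA_{RC}x_C=b_R^Ty_R.
\end{equation}
If $x$ is feasible to $(PLP)$ and $y$ is feasible to $(DLP)$, then both are optimal by weak duality, and the basis matrix is called \emph{optimal}. As in~\cite{FW19}, the starting point is a textbook fact.

\begin{lemma}[Optimal basis matrix]\label{lem:basis}
If $(PLP)$ and $(DLP)$ are feasible, then $A$ has an optimal basis matrix.
\end{lemma}

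\begin{proof}
A feasible and bounded linear program in standard form, with a constraint matrix of full row rank, has a feasible basis with nonnegative reduced costs; the two-phase simplex method with Bland's rule finds one~\cite{Bla77}. Apply this to $(PLP)$ written as $Ax-s=b$, $x\ge0$, $s\ge0$, which is bounded by weak duality. Let $C$ index the basic components of $x$ and $R$ the nonbasic components of $s$. Then $|R|=|C|$, and the basis has determinant $\pm\det A_{RC}$. The vector $x$ and the simplex multipliers $y$ are the basic solutions of $A_{RC}$, and the reduced costs are $c-A^Ty$ and $y$.
\end{proof}

The next lemma selects the row and the column to be deleted.

\begin{lemma}[Choice of pivot]\label{lem:pivot}
Let $H$ be a nonzero matrix, and let $x\ge0$ and $y\ge0$ be vectors indexed by its rows and by its columns respectively. Then $H$ has an entry $h_{ji}\ne0$ for which the vectors
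\begin{equation}\label{eq:update}
\bar x=x-\frac{x_j}{h_{ji}}\,He_i,\qquad
\bar y=y-\frac{y_i}{h_{ji}}\,H^Te_j
\end{equation}
are nonnegative. If $H$ has entries of both signs, the sign of $h_{ji}$ may be prescribed.
\end{lemma}

\begin{proof}
Replacing $H$ by $-H$ leaves \eqref{eq:update} unchanged. Hence it is enough to assume that $H$ has a positive entry and to find a suitable $h_{ji}>0$.

If $x>0$ and $y>0$, let $g_{ji}$ be a largest entry of the matrix $G$ given by
\[
g_{qp}=\frac{h_{qp}}{x_qy_p}.
\]
Then $g_{ji}>0$, so $h_{ji}>0$, and for all $q$ and $p$,
\[
\bar x_q=x_q\Bigl(1-\frac{g_{qi}}{g_{ji}}\Bigr)\ge0,\qquad
\bar y_p=y_p\Bigl(1-\frac{g_{jp}}{g_{ji}}\Bigr)\ge0.
\]

In general, apply this to $x+e/N$ and $y+e/N$ for $N=1,2,\dots$. Some entry $h_{ji}$ is selected infinitely often. For that entry, \eqref{eq:update} is continuous in $x$ and $y$, so the inequalities persist in the limit.
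\end{proof}

Applying the lemma to the inverse of the basis matrix gives the theorem.

\begin{theorem}[Forsgren and Wang]\label{thm:LP}
Let $(PLP)$ and $(DLP)$ be feasible, let $A_{R_+C_+}$ be any optimal basis matrix, and let $r$ be its order. Then $r\le\min\{m,n\}$, and the elements of $R_+$ and $C_+$ can be ordered as $i_1,\dots,i_r$ and $j_1,\dots,j_r$ so that the following holds for $k=1,\dots,r$. With $R_k=\{i_1,\dots,i_k\}$ and $C_k=\{j_1,\dots,j_k\}$, the matrix $A_{R_kC_k}$ is nonsingular, and the solutions of
\[
A_{R_kC_k}x_{C_k}=b_{R_k},\qquad A_{R_kC_k}^Ty_{R_k}=c_{C_k}
\]
are nonnegative and optimal to $(PLP_k)$ and $(DLP_k)$ respectively. For $k=r$, these solutions, extended by zeros, are optimal to $(PLP)$ and $(DLP)$.
\end{theorem}

\begin{proof}
The bound on $r$ and the last assertion hold because $A_{R_+C_+}$ is an optimal basis matrix. Nonnegative solutions of the displayed equations are feasible to $(PLP_k)$ and $(DLP_k)$, and hence optimal by~\eqref{eq:gap}. It remains to obtain nonsingularity and nonnegativity, which we do for $k=r,r-1,\dots,1$ in turn. Both hold for $R_r=R_+$ and $C_r=C_+$.

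Suppose that both hold for $B=A_{R_kC_k}$, where $k\ge2$. Apply Lemma~\ref{lem:pivot} to $H=B^{-1}$, $x_{C_k}$ and $y_{R_k}$. It gives $i\in R_k$, $j\in C_k$, $\bar x\ge0$ and $\bar y\ge0$, and \eqref{eq:update} shows that
\[
\bar x_j=0,\qquad B\bar x=b_{R_k}-\frac{x_j}{h_{ji}}\,e_i,\qquad
\bar y_i=0,\qquad B^T\bar y=c_{C_k}-\frac{y_i}{h_{ji}}\,e_j.
\]
Put $i_k=i$, $j_k=j$, $R_{k-1}=R_k\setminus\{i\}$ and $C_{k-1}=C_k\setminus\{j\}$. Then $\bar x_{C_{k-1}}$ and $\bar y_{R_{k-1}}$ are nonnegative solutions of the equations for $k-1$. By the cofactor formula for the inverse, $\det A_{R_{k-1}C_{k-1}}=\pm h_{ji}\det B\ne0$. This completes the step, and the indices left at $k=1$ are $i_1$ and $j_1$.
\end{proof}

We note that the matrix $G$ also explains the original proof. In the nondegenerate case, the alternating ratio tests of~\cite{FW19} search along columns and rows of $G$ until they reach an entry that is extreme in both, much as in rook pivoting~\cite{NP92}. Once $G$ is written down, such an entry exists because a finite matrix has a largest and a smallest entry.

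We also note that the limit in Lemma~\ref{lem:pivot} can be turned into an explicit rule of the usual lexicographic kind~\cite{DOW55}. For $x+\epsilon e$ and $y+\epsilon e$, the proof minimizes $(x_j+\epsilon)(y_i+\epsilon)/h_{ji}$ over the positive entries of $H$. A positive entry that lexicographically minimizes $(x_jy_i,\ x_j+y_i,\ 1)/h_{ji}$ does so for all small $\epsilon>0$, and is therefore a valid pivot.

\section{Monotone sequences for a min-max problem}

For a real $m\times n$ matrix $M$, the second pair of problems in~\cite{FW19} is
\[
(P)\quad
\begin{array}{ll}
\text{minimize} & \alpha\\
\text{subject to} & Mu+e\alpha\ge0,\\
& e^Tu=1,\ \ u\ge0,
\end{array}
\qquad
(D)\quad
\begin{array}{ll}
\text{maximize} & \beta\\
\text{subject to} & M^Tv+e\beta\le0,\\
& e^Tv=1,\ \ v\ge0.
\end{array}
\]
Let $(P_k)$ and $(D_k)$ be these problems with $M$ replaced by $M_{R_kC_k}$. For $|R|=|C|\ge1$, the role of the basis matrix is played by a nonsingular bordered matrix $K_{RC}$, whose inverse we partition in the same way:
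\begin{equation}\label{eq:K}
K_{RC}=\begin{pmatrix}M_{RC}&e\\ e^T&0\end{pmatrix},\qquad
K_{RC}^{-1}=\begin{pmatrix}H&u_C\\ v_R^T&\gamma\end{pmatrix}.
\end{equation}
Thus $(u_C,\gamma)$ and $(v_R,\gamma)$ are the unique solutions of
\begin{equation}\label{eq:game}
K_{RC}\begin{pmatrix}u_C\\ \gamma\end{pmatrix}=\begin{pmatrix}0\\1\end{pmatrix},\qquad
K_{RC}^T\begin{pmatrix}v_R\\ \gamma\end{pmatrix}=\begin{pmatrix}0\\1\end{pmatrix}.
\end{equation}
Extend $u_C$ and $v_R$ by zeros to $u$ and $v$. If $(u,\gamma)$ is feasible to $(P)$ and $(v,\gamma)$ is feasible to $(D)$, then both are optimal by weak duality, and we call $K_{RC}$ \emph{optimal}. The existence of such a matrix is a classical result of Shapley and Snow~\cite{SS50}. We include a derivation for completeness.

\begin{lemma}[Optimal bordered matrix]\label{lem:game}
Every matrix $M$ has an optimal bordered matrix $K_{RC}$.
\end{lemma}

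\begin{proof}
Choose $\tau$ so that $A=M+\tau ee^T$ has positive entries, and let $b=e$ and $c=e$. Then $(PLP)$ and $(DLP)$ are feasible, so Lemma~\ref{lem:basis} gives an optimal $A_{RC}$ with basic solutions $x$ and $y$. Since $Ax\ge e$, the number $z=e^Tx=e^Ty$ is positive. For $u=x/z$, $v=y/z$ and $\gamma=\tau-1/z$, we have
\[
Mu+e\gamma=(Ax-e)/z\ge0,\qquad M^Tv+e\gamma=(A^Ty-e)/z\le0,
\]
with equality in the components $R$ and $C$ respectively. This gives feasibility and~\eqref{eq:game}. Finally, if $M_{RC}w+e\omega=0$ and $e^Tw=0$, then $A_{RC}w=-\omega e$, so $w=-\omega x_C$ and $\omega z=0$. Hence $\omega=0$ and $w=0$, and $K_{RC}$ is nonsingular.
\end{proof}

Monotonicity now comes from the freedom to choose the sign in Lemma~\ref{lem:pivot}.

\begin{theorem}[Forsgren and Wang]\label{thm:game}
Let $K_{R_+C_+}$ be any optimal bordered matrix for $M$, and let $r=|R_+|=|C_+|$. Then $r\le\min\{m,n\}$, and the elements of $R_+$ and $C_+$ can be ordered as $i_1,\dots,i_r$ and $j_1,\dots,j_r$ so that the following holds for $k=1,\dots,r$. With $R_k=\{i_1,\dots,i_k\}$ and $C_k=\{j_1,\dots,j_k\}$, the matrix $K_{R_kC_k}$ is nonsingular, and the corresponding solutions $(u_{C_k},\gamma_k)$ and $(v_{R_k},\gamma_k)$ of~\eqref{eq:game} are optimal to $(P_k)$ and $(D_k)$ respectively. For $k=r$, these solutions, extended by zeros, are optimal to $(P)$ and $(D)$.

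There is such an ordering with $\gamma_1\le\dots\le\gamma_r$, and there is one with $\gamma_1\ge\dots\ge\gamma_r$.
\end{theorem}

\begin{proof}
Solutions of~\eqref{eq:game} with $u_{C_k}\ge0$ and $v_{R_k}\ge0$ are feasible to $(P_k)$ and $(D_k)$ with equal objective values, and hence optimal. So we again work downwards from $R_r=R_+$ and $C_r=C_+$, preserving nonsingularity and nonnegativity.

Suppose that both hold for $K=K_{R_kC_k}$, where $k\ge2$, and let $H$ be as in~\eqref{eq:K}. The identity $KK^{-1}=I$ gives
\[
M_{R_kC_k}H+ev_{R_k}^T=I,\qquad e^TH=0.
\]
The first equation shows that $H\ne0$, as $k\ge2$. The second then shows that $H$ has entries of both signs. Apply Lemma~\ref{lem:pivot} to $H$, $u_{C_k}$ and $v_{R_k}$. It gives an entry $h_{ji}$ of the sign we wish, and vectors $\bar u\ge0$ and $\bar v\ge0$ with $\bar u_j=\bar v_i=0$. Put
\begin{equation}\label{eq:gamma}
\bar\gamma=\gamma_k-\frac{u_jv_i}{h_{ji}}.
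\end{equation}
Then $(\bar u,\bar\gamma)$ is the last column of $K^{-1}$ minus $u_j/h_{ji}$ times column $i$, so it satisfies the first system in~\eqref{eq:game} except possibly for equation $i$. Likewise, $(\bar v,\bar\gamma)$ is the last row of $K^{-1}$ minus $v_i/h_{ji}$ times row $j$, so it satisfies the second system except possibly for equation $j$.

Put $i_k=i$ and $j_k=j$, and delete these indices from $R_k$ and $C_k$. The resulting bordered matrix has determinant $\pm h_{ji}\det K\ne0$, and its solutions are $(\bar u_{C_{k-1}},\bar\gamma)$ and $(\bar v_{R_{k-1}},\bar\gamma)$. This completes the step, with $\gamma_{k-1}=\bar\gamma$. By~\eqref{eq:gamma}, always choosing $h_{ji}>0$ gives $\gamma_1\le\dots\le\gamma_r$, and always choosing $h_{ji}<0$ gives $\gamma_1\ge\dots\ge\gamma_r$.
\end{proof}

\section{Summary}

Both theorems of Forsgren and Wang follow from one selection rule: take an extreme entry of the matrix with entries $h_{ji}/(x_jy_i)$. Comparison within its column gives primal nonnegativity, comparison within its row gives dual nonnegativity, and its sign determines the direction in which the objective value moves.

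The construction runs backwards from an optimal basis matrix, as does the original one. It does not tell how to choose the pivots when no such matrix is known.

\end{document}
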